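\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\D}{\mathcal D}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\rnd}{\mathsf{round}}
\newcommand{\leak}{\mathsf{leak}}
\newcommand{\down}{\downarrow}

\title{Ordered $k$-Median below Factor 3\\ when Every Point Is a Candidate Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em ordered $k$-median} problem, one chooses $k$ centers among the $n$ points of a
metric space to minimize a weighted sum of the assignment costs, in which the $\ell$-th
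largest cost has weight $w_\ell$ and $w_1\geq\dots\geq w_n\geq0$. Chakrabarty and Swamy gave
an $(18+\e)$-approximation for this problem, and later a $(5+\e)$-approximation. If the
centers must come from a prescribed subset, no ratio below $3$ is possible unless P $=$ NP.
We show that this barrier does not apply to the original problem, where every point may be a
center. We give a randomized polynomial-time $(3-\delta)$-approximation algorithm for all
non-increasing nonnegative weights, with the absolute constant $\delta=10^{-27}$. For
$\{0,1\}$-weights, that is, for minimizing the sum of the $\ell$ largest assignment costs,
we obtain the ratio $2.97$ in the same setting.
\end{abstract}

\section{Introduction}
An instance of {\em ordered $k$-median} consists of a metric space $(\D,\{c_{ij}\})$ on $n$
points, also called clients, an integer $k\geq1$, and weights $w_1\geq\dots\geq w_n\geq0$.
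All numbers are rational. For $S\subseteq\D$ let $c(j,S)=\min_{i\in S}c_{ij}$, and let
$v^\down$ be the non-increasing rearrangement of a vector $v$. We seek a set $S\subseteq\D$
of at most $k$ centers that minimizes
$$
\cost(S):=\sum_{\ell=1}^n w_\ell v^\down_\ell=\sum_{\ell=1}^n\Delta_\ell\Top_\ell(v),
\qquad\text{where } v_j=c(j,S).
$$
Here $\Top_\ell(v)=v^\down_1+\dots+v^\down_\ell$ and $\Delta_\ell=w_\ell-w_{\ell+1}\geq0$,
with $w_{n+1}=0$. For $\{0,1\}$-weights the objective is a single $\Top_\ell$. This is the
{\em $\ell$-centrum} problem~\cite{Tamir}, whose extreme cases are $k$-center ($\ell=1$) and
$k$-median ($\ell=n$).

Both extremes can be approximated well below $3$. The optimal ratio for $k$-center is
$2$~\cite{HS}. For $k$-median, the ratio $2+\e$ was obtained in~\cite{CGLSS,BGHLWW} and has
since been improved~\cite{Buhai}; a recent preprint~\cite{OpenAI} reaches $1+2/e+\e$. For
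ordered $k$-median, Aouad and Segev~\cite{AS} gave an $O(\log n)$-approximation. The first
constant ratios were $38+\e$, by Byrka, Sornat and Spoerhase~\cite{BSS}, and $18+\e$, by
Chakrabarty and Swamy~\cite{CS18}. The best polynomial-time ratio that we know of in the
literature, even for $\ell$-centrum, is $5+\e$~\cite{CS19}. The ratio $3+\e$ is attainable in
time that is fixed-parameter tractable in $k$~\cite{DLP}.

The number $3$ is a natural barrier. When the centers must be taken from a prescribed subset,
the problem contains $k$-supplier, for which any ratio below $3$ is NP-hard~\cite{HS}. So a
better algorithm has to exploit the freedom to open a center at a client. We show that this
can be done for every weight vector.

Section~\ref{unit} gives a $2.97$-approximation for $\{0,1\}$-weights
(Theorem~\ref{unitthm}) and develops the first of our two algorithms. Section~\ref{gen} adds
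the second and proves our main result, a $(3-10^{-27})$-approximation for general
non-increasing weights (Theorem~\ref{genthm}). Both results are randomized and open at most
$k$ centers. The gain in the general case is numerically minute, and the running times are
polynomials of very large degree. The point of the theorem is that $3$ is not the
approximation threshold of the problem.

\subsection{Relationship with earlier work}
Our proxy costs come from~\cite{CS19}, and the enumeration that finds them from
\cite{AS,CS19}. For $\{0,1\}$-weights we also use the reduction to $k$-median in~\cite{CS18}.

Lemma~\ref{oneextra} runs the dual ascent of Jain and Vazirani~\cite{JV}. It uses the
continuity observed by Archer, Rajagopalan and Shmoys~\cite{ARS}, a walk between solutions in
the spirit of Ahmadian et al.~\cite{ANSW}, and an unpaid facility as in~\cite{CGLSS}. The moves
and the client potential in Lemma~\ref{pseudo} are adapted from the iterative rounding of
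Byrka et al.~\cite{BGHLWW}, as are the ideas of splitting large moves and of favoring moves
that save mass. Removing $O(1)$ extra centers by enumeration goes back to Li and
Svensson~\cite{LS}. The algorithms in~\cite{BGHLWW,LS} use the fact that multiplying a distance
by a constant multiplies its cost by a constant. Our proxy costs lack this property, so we
need different arguments to control the number of centers.

The rounding in Section~\ref{gen} starts from the filtering of~\cite{HS,CGTS}. Its main new
feature is that it produces many more ways of saving a center than are needed. We can then
confine the damage from these savings to a small set of distance scales.

\section{The setting with \boldmath$\{0,1\}$-weights}\label{unit}
Throughout the paper, $O$ is an optimal solution, $o_j=c(j,O)$, and $\opt=\cost(O)$. We assume
that $\opt>0$. Since $o^\down_1$ is one of the distances and
$w_1o^\down_1\leq\opt\leq nw_1o^\down_1$, we can guess $\opt$ within a factor of $2$. To
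{\em guess} means to try all possibilities and keep the best feasible output.

For all $v\geq0$ and $t\geq0$ we have
\begin{equation}\label{top}
\Top_\ell(v)\leq\ell t+\sum_j(v_j-t)^+,\qquad\text{with equality if }t=v^\down_\ell .
\end{equation}
A {\em proxy function} $h$ is a nonzero nonnegative combination of functions $(x-t)^+$ with
$t\geq0$. Given $h$, we write
$$g(x)=h(x/3),\qquad h_{ij}=h(c_{ij}),\qquad H=\sum_jh(o_j).$$
As $h$ is convex and $h(0)=0$, we have
\begin{equation}\label{tri}
g(x+x'+x'')\leq\tfrac13\bigl(h(x)+h(x')+h(x'')\bigr),\qquad\text{and in particular }
g(x)\leq\tfrac13h(x).
\end{equation}

\begin{theorem}\label{unitthm}
For $\ell$-centrum with centers allowed at all points of $\D$, there is a randomized
polynomial-time algorithm that opens at most $k$ centers and, with probability at least $1/2$,
has cost at most $2.97\,\opt$.
\end{theorem}

The main ingredient is the next theorem. We state it for all proxy functions, since it is
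needed again in Section~\ref{gen}. What matters is that the coefficient of $H$ is below $1$.

\begin{theorem}\label{proxythm}
Fix $\e>0$. Given a proxy function $h$ and a positive number $U\geq H$, we can find in
deterministic polynomial time a set $S$ with $|S|\leq k$ and
$\sum_jg(c(j,S))\leq\frac23H+\e U$.
\end{theorem}

The other ingredient is known. The reduction in \cite[Appendix A]{CS18} works for every radius
$\rho\geq0$, written there as $\overline B/\ell$. It turns an LP-relative
$\alpha$-approximation for $k$-median into a solution of $\Top_\ell$-cost at most
$2\ell\rho+2\alpha L$, where $L$ is the value of the $k$-median LP in which distances up to
$\rho$ are replaced by $0$. Taking $\alpha=3.25$~\cite{CL} gives the following.

\begin{lemma}[\cite{CS18,CL}]\label{cs}
For every $\rho\geq0$, we can find in polynomial time at most $k$ centers whose expected
$\Top_\ell$-cost is at most $2\ell\rho+6.5\sum_{j:o_j>\rho}o_j$.
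\end{lemma}

\begin{proof}[Proof of Theorem~\ref{unitthm}]
Guess $t=o^\down_\ell$ and $U\in[\opt,2\opt]$. Let $h(x)=(x-t)^+$ and $B=\ell t$, so that
$\opt=B+H$. Applying \eqref{top} to $v/3$ shows that Theorem~\ref{proxythm} gives cost at most
$3B+2H+3\e U$. This suffices if $t=0$.

Otherwise, draw $\rho\in[t,1.5t]$ with density $3t/\rho^2$. Then $\E[\rho]=3t\ln1.5$, and
$d\cdot\Pr[\rho<d]\leq3(d-t)^+$ for all $d\geq0$. So for some $\rho$ the bound in
Lemma~\ref{cs} is at most $2.433B+19.5H$. Lowering $\rho$ to the nearest distance does not
increase the bound, so we can guess $\rho$. With $O(1/\e)$ repetitions we come within a factor
$1+\e$ of the bound with probability at least $1/2$. Finally,
$$0.945\,(3B+2H)+0.055\,(2.433B+19.5H)\leq2.969\,(B+H),$$
so for small $\e$ the better of the two solutions costs at most $2.97\,\opt$.
\end{proof}

\subsection{Proof of Theorem~\ref{proxythm}}
We first allow a constant number of extra centers, and then remove them. For a nonempty set
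$P$ of already open centers, an integer $q\geq0$ and a coefficient $\beta$, let
\begin{align*}
\LP_\beta(P,q)=\min\ &\sum_j\Bigl[\beta\sum_ih_{ij}x_{ij}
+\Bigl(1-\sum_ix_{ij}\Bigr)g(c(j,P))\Bigr]\\
\text{s.t. }&\sum_ix_{ij}\leq1\ \ \forall j,\qquad 0\leq x_{ij}\leq y_i\leq1\ \ \forall i,j,
\qquad\sum_iy_i\leq q .
\end{align*}
The following primal-dual lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{oneextra}
For any $\xi>0$, in time polynomial in the input size and $\log(1/\xi)$, we can find $S$ with
$|S|\leq q+1$ and $\sum_jg(c(j,P\cup S))\leq\LP_1(P,q)+\xi$.
\end{lemma}

From now on $\e\leq1/10$ and $\beta=\frac23+\e$. It is enough to prove the theorem with error
$O(\e)U$.

\begin{lemma}\label{pseudo}
There is a positive integer $\kappa$, depending only on $\e$, with the following property. If
$\LP_\beta(P,q)\leq2U$, we can find in polynomial time a set $S$ with $|S|\leq|P|+q+\kappa$
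and $\sum_jg(c(j,S))\leq\LP_\beta(P,q)+O(\e)U$.
\end{lemma}

\begin{proof}
Let $\theta=\e^2$, $L=\lceil4/\theta\rceil+1$ and
$\sigma\in[\frac\theta{16L},\frac\theta{8L}]$. Choosing $\sigma$ so that $e^{\sigma/n}$ is
rational keeps all arithmetic exact.

A {\em state} consists of an open set $P$ and a set $Y$ of {\em live tokens}, each located at
a point. Its {\em mass} is $m=|P|+|Y|/n$. Its {\em cost} is $\Phi=\sum_j\phi_j$, where
$$
\phi_j=\min_{A\subseteq Y,\ |A|\leq n}\ \frac\beta n\sum_{i\in A}h_{ij}
+\Bigl(1-\frac{|A|}n\Bigr)g(c(j,P)).
$$
Initially we place $\lceil ny_i\rceil$ tokens at $i$, for an optimal LP solution $y$. The
initial mass is $m_0\leq|P|+q+1$, and the initial cost is $\Phi_0\leq\LP_\beta(P,q)$.

To define the moves in a state, also place $n$ {\em dummy} tokens at each point of $P$. For
$i\in Y$, let $N(i)$ list the $n$ tokens (live or dummy) nearest to $i$, in order of distance
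and starting with $i$. For each token $f$, let $K_f=\{i\in Y:f\in N(i)\}$. If $|K_f|>2Ln$,
split $K_f$ into parts with sizes in $[Ln,2Ln]$. Any other nonempty $K_f$ is a single part.
For each part $Q$ of $K_f$, the {\em move} $(f,Q)$ adds the location of $f$ to $P$ and deletes
$Q$ from $Y$.

The algorithm makes moves as long as some move strictly decreases
$$\Psi=\Phi+\e U\,e^{\sigma(m-m_0)}.$$
Each move deletes a live token, so there are at most $n^2$ moves.

Consider the final state. A move $(f,Q)$ changes $m$ by at most
$d=\mathbf 1[f\in Y]-|Q|/n\in[-2L,1]$. Give it weight $1+\theta$ if $d<0$, and weight $1$
otherwise. We bound the weighted sum, over all available moves, of the change in each term of
$\Psi$.

\smallskip\noindent{\em The mass term.}
Let $d_+$ and $d_-$ be the sums of the positive and the negative parts of $d$ over all moves.
Every live token lies in exactly $n$ sets $K_f$. Hence $d_+-d_-$ equals the number of moves
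with $f\in Y$, minus $|Y|$. This is at most the number of moves that come from split sets, and
each of these has $d\leq1-L$. So $d_+\leq\frac L{L-1}d_-\leq(1+\theta/4)d_-$. The weighted sum
of $e^{\sigma d}-1$ is therefore at most
$$\sigma(1+\sigma)d_+-(1+\theta)\sigma(1-\sigma L)d_-\leq0 .$$

\noindent{\em The cost term.}
Fix $j$, and let $A$ attain $\phi_j$. Put $s=|A|/n$, $a_j=\frac1n\sum_{i\in A}h_{ij}$ and
$G=g(c(j,P))$. By the minimality of $A$, we have $\beta h_{ij}\leq G$ for $i\in A$. Using the
set $A\setminus Q$ after the move $(f,Q)$ shows that $\phi_j$ changes by at most
\begin{equation}\label{change}
\frac1n\sum_{i\in A\cap Q}\bigl(\min\{G,g(c_{fj})\}-\beta h_{ij}\bigr).
\end{equation}
Fix $i\in A$. The first $|A|$ tokens $f$ of $N(i)$ can be matched to the tokens $i'\in A$ so
that $c_{if}\leq c_{ii'}$. Then $c_{fj}\leq2c_{ij}+c_{i'j}$, so by \eqref{tri} the summand for
$(i,f)$ is at most $h_{i'j}/3$. For the other $n-|A|$ tokens of $N(i)$, it is at most
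$G-\beta h_{ij}$. All these bounds are nonnegative.

For each $f\in A$, single out one move of $f$; there is one since $f\in K_f$. For this move use
the empty set instead of \eqref{change}, which bounds the change by $h_{fj}/3-\phi_j$. Adding
up, the weighted sum of the changes in $\phi_j$ is at most $n\bigl((1+\theta)X-s\phi_j\bigr)$,
where
$$X=\tfrac13(1+s)a_j+(1-s)(sG-\beta a_j).$$
Since $\phi_j=\beta a_j+(1-s)G$, we have
$X-s\phi_j=\bigl(\frac{1+s}3-\beta\bigr)a_j\leq-\e a_j$. In particular $X\leq\phi_j$. So the
weighted sum is at most $n(\theta\phi_j-\e a_j)$.

\smallskip
No move decreases $\Psi$ in the final state, so the two bounds give $\sum_ja_j\leq\e\Phi$.
Hence $\LP_1(P,\lceil|Y|/n\rceil)\leq\Phi+\sum_ja_j\leq(1+\e)\Phi$. Since $\Psi$ never
increased, we have $\Phi\leq\Phi_0+\e U$ and $m\leq m_0+\sigma^{-1}\ln(1+2/\e)$.
Lemma~\ref{oneextra}, with $\xi=\e U$, completes $P$ to a set of at most $m+2$ centers with
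the required cost.
\end{proof}

\paragraph{Removing the extra centers.}
Let $\Lambda=\e U/\kappa$. For each point $i$, choose $D_i>0$ such that
\begin{equation}\label{Ddef}
\sum_j\bigl(g(c_{ij}+D_i)-h_{ij}\bigr)^+=\Lambda .
\end{equation}
This is possible because the left side is a continuous, piecewise linear and unbounded function
of $D_i$ that vanishes at $0$. Let $\Gamma(f)=\{i:c_{if}\leq D_i\}$. These are the points that
$f$ can replace cheaply.

Assign each client to a nearest center of $O$. Call $o\in O$ {\em light} if the sum of
$h(o_j)$ over its clients is at most $\Lambda$. If a light $o$ lies in $\Gamma(f)$, then by
\eqref{Ddef} the sum of $g(c_{fj})$ over its clients is at most $2\Lambda$. Join two light
centers by an edge if some $\Gamma(f)$ contains both, and fix a maximal matching in this graph.

Suppose first that the matching has at least $\kappa$ edges. Guess the set $P$ of points $f$
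for $\kappa$ of them. Keeping the other centers of $O$ shows that
$\LP_\beta(P,k-2\kappa)\leq\beta H+4\kappa\Lambda=\beta H+4\e U\leq2U$.
Lemma~\ref{pseudo} now opens at most $k$ centers and proves the theorem.

Suppose next that the matching has fewer than $\kappa$ edges. Let $X_0\subseteq O$ consist of
the matched centers and the centers that are not light. Let
$X=O\cap\bigcup_{x\in X_0}\Gamma(x)$, which contains $X_0$, and let $O'=O\setminus X$. Each
$\Gamma(f)$ contains at most one point of $O\setminus X_0$, and $f\in\Gamma(f)$. It follows
that $|X|\leq2|X_0|\leq2(2\kappa+U/\Lambda)$, which is a constant, and that
\begin{equation}\label{irr}
|\Gamma(f)\cap O'|\leq1\quad\forall f\in\D,\qquad\quad
\Gamma(x)\cap O'=\emptyset\quad\forall x\in X .
\end{equation}
We guess $X$. The next lemma locates all the other optimal centers up to small groups.

\begin{lemma}\label{groups}
With polynomially many guesses, we can find a family of sets $\{G_o\}_{o\in O'}$ such that
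$o\in G_o$ and $c_{op}\leq D_o$ for all $p\in G_o$.
\end{lemma}

\begin{proof}
We output the sets in rounds, and call $o$ {\em found} once $G_o$ has been output. We maintain
a set $Z$ that contains all unfound centers of $O'$, and that is disjoint from $\Gamma(o)$
whenever $o$ is found or lies in $X$. By \eqref{irr}, we may start with
$Z=\D\setminus\bigcup_{x\in X}\Gamma(x)$.

While $Z\neq\emptyset$, pick $i\in Z$ with the smallest $D_i$, and let
$J=\{j:c_{ij}<D_i/2\}$. Give each $j\in J$ the radius $\rho_j=(c_{ij}+D_i)/3<D_i/2$ and the
weight $h(\rho_j)-h_{ij}\geq0$. By \eqref{Ddef}, the weights add up to $\Lambda$. Call $j\in J$
{\em near} if $o_j\leq\rho_j$.

The optimal center $o$ of a near client has $c_{io}<D_i$. So $i\in\Gamma(o)$, which means that
$o$ is an unfound center of $O'$. Hence $D_o\geq D_i$ and $o\in\Gamma(i)$. By \eqref{irr}, all
near clients have the same optimal center $o$. There are two kinds of rounds.
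\begin{itemize}[nosep]
\item In a {\em regular} round, the near clients have weight more than $\Lambda/2$. Output the
set $G$ of points $p$ for which $\{j\in J:c_{pj}\leq\rho_j\}$ has weight more than
$\Lambda/2$. Then $o\in G$. For each $p\in G$, some near client $j$ has $c_{pj}\leq\rho_j$, so
$c_{op}\leq2\rho_j<D_o$.
\item In any other round, guess whether $\Gamma(i)$ contains an unfound center $o\in O'$. If it
does, guess $o$ and output $G=\{o\}$. If not, output nothing and put $G=\emptyset$.
\end{itemize}
In both cases, delete $\Gamma(i)\cup\bigcup_{p\in G}\Gamma(p)$ from $Z$. If a center $o$ was
found, then each of these sets contains $o$, and so contains no other point of $O'$. Thus the
invariant is preserved, and at the end all centers of $O'$ are found.

A point $i'$ picked after $i$ has $c_{ii'}>D_{i'}\geq D_i$. So the sets $J$ of different rounds
are disjoint. A round that is not regular has $\sum_{j\in J}h(o_j)\geq\Lambda/2$. Hence there
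are at most $2U/\Lambda$ such rounds, and we can guess which rounds they are.
\end{proof}

By \eqref{irr}, each $o\in O'$ is at distance more than $D_o$ from $X$ and from all the other
sets $G_{o'}$. In particular, the sets are disjoint. Keep a point $p$ of a set $G$ only if all
of $G$ is within distance $D_p$ of $p$, while $X$ and all the other sets are farther than
$D_p$. All these tests refer to the original sets, and every $o\in O'$ passes. Add the points
of $X$ as singleton sets.

We now have at most $k$ disjoint {\em groups}, each containing one point of $O$. Moreover, each
point of a group is at least as close to every point of its own group as to any point of
another group. Minimize $\sum_{i,j}h_{ij}x_{ij}$ subject to $\sum_ix_{ij}=1$ and
$0\leq x_{ij}\leq y_i$, where $y$ is supported on the groups and has total value $1$ on each.
The optimum is at most $H$. Open one point in each group, independently and according to $y$.

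\begin{claim}\label{indep}
Every client $j$ has $\E[g(c(j,S))]\leq\frac23\sum_ih_{ij}x_{ij}$.
\end{claim}

\begin{proof}
Mark each opened point $i$ with probability $x_{ij}/y_i$. Let $p$ be the nearest point to $j$
with $x_{pj}>0$, and let $G$ be its group. Put $s=\sum_{i\in G}x_{ij}$,
$a=\sum_{i\in G}h_{ij}x_{ij}$ and $b=\sum_{i\notin G}h_{ij}x_{ij}$. The event that $G$ has a
marked point has probability $s$ and contributes at most $a/3$. So assume $s<1$, and let $p'$
be the nearest point outside $G$ with $x_{p'j}>0$.

The point opened in $G$ is within $c_{pj}+c_{pp'}\leq2c_{pj}+c_{p'j}$ of $j$. So $j$ never pays
more than $u=(2h_{pj}+h_{p'j})/3\leq h_{p'j}$. A set of points outside $G$ with total $x$-value
$\mu\leq1$ contains a marked point with probability at least $1-e^{-\mu}\geq\mu/2$. Integrating
over the size of the saving, the marked points outside $G$ reduce $u$ in expectation by at
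least $\frac12\sum_{i\notin G}x_{ij}(u-h_{ij}/3)$. They are independent of $G$, so
$$\E[g(c(j,S))]\leq\frac a3+(1-s)\Bigl(\frac{(1+s)u}2+\frac b6\Bigr).$$
Now $(1-s)u\leq b$ and $s(1-s)u\leq(2a+sb)/3$. So the right side is at most $\frac23(a+b)$.
\end{proof}

The expected cost is computable exactly under any product distribution, so the method of
conditional expectations applies. This completes the proof of Theorem~\ref{proxythm}.

\section{The general weighted case}\label{gen}
We now prove the main result.

\begin{theorem}\label{genthm}
For ordered $k$-median with non-increasing nonnegative weights and centers allowed at all
points of $\D$, there is a randomized polynomial-time algorithm that opens at most $k$ centers
and, with probability at least $1/2$, has cost at most $(3-10^{-27})\,\opt$.
\end{theorem}

As in Section~\ref{unit}, we split $\opt$ into two parts $B$ and $H$, and
Theorem~\ref{proxythm} gives cost about $3B+2H$. We need a substitute for Lemma~\ref{cs}, that
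is, an algorithm whose coefficient of $B$ is below $3$. It may lose any constant factor on $H$,
but it must handle many distance scales at once. Section~\ref{enum} states its guarantee.
Section~\ref{grid} chooses the radii that it uses, and Section~\ref{rounding} describes and
analyzes it.

\subsection{Proxy costs and the enumeration of thresholds}\label{enum}
Given thresholds $t_1,\dots,t_n>0$, define
$$B=\sum_\ell\Delta_\ell\,\ell\,t_\ell,\qquad h(x)=\sum_\ell\Delta_\ell(x-t_\ell)^+,\qquad
H=\sum_jh(o_j).$$
Applying \eqref{top} to $v/3$ shows that every $S$ satisfies
\begin{equation}\label{costbound}
\cost(S)\leq3B+3\sum_jg(c(j,S)).
\end{equation}

\begin{claim}[adapted from~\cite{AS,CS19}]\label{thresh}
For $\e\in(0,1]$, we can list $n^{O_\e(1)}$ threshold vectors, one of which satisfies
$B+H\leq(1+5\e)\opt$.
\end{claim}

\begin{proof}
Guess $o^\down_1$. For each index $p\leq n$ of the form $\lceil(1+\e)^i\rceil$, let $t_p$ be
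the least number of the form $o^\down_1(1+\e)^{-i'}$ that is at least
$\max\{o^\down_p,\e o^\down_1/n\}$; here $i,i'\geq0$ are integers. These $t_p$ form a monotone
sequence of length $O_\e(\log n)$ over $O_\e(\log n)$ values, so there are $n^{O_\e(1)}$
possibilities. We have
$$pt_p+\sum_j(o_j-t_p)^+\leq\Top_p(o)+p(t_p-o^\down_p)\leq(1+2\e)\Top_p(o).$$
For general $\ell$, put $t_\ell=t_p$ for the largest such $p\leq\ell$. As $\ell\leq(1+\e)p$, we
get $\ell t_\ell+\sum_j(o_j-t_\ell)^+\leq(1+\e)(1+2\e)\Top_\ell(o)$. Multiply by $\Delta_\ell$
and sum.
\end{proof}

\begin{theorem}\label{flatthm}
Given any positive thresholds, we can find in randomized polynomial time a set $S$ with
$|S|\leq k$ such that $\cost(S)\leq2.998\,B+2\cdot10^{23}H$ with probability at least $1/3$.
\end{theorem}

The proof uses the constants
$$\eta=10^{-4},\qquad z=1+\eta,\qquad N=10^5,\qquad M=5\cdot10^8 .$$

\subsection{Choosing a grid of radii}\label{grid}
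A {\em level} is an integer power of $z$. Let $\hat t_\ell$ be the least level that is at least
$zt_\ell$, and let $\hat B=\sum_\ell\Delta_\ell\,\ell\,\hat t_\ell\leq z^2B$. Define a measure
on the levels by $\nu(r)=\sum_{\ell:\hat t_\ell=r}\Delta_\ell\,\ell/\hat B$. Thus
$\sum_r\nu(r)\,r=1$.

A {\em grid} is a set of levels that contains at least one of every $N$ consecutive levels.
Consecutive grid points $a<b$ define a {\em class}, which consists of the at most $N$ levels in
$(a,b]$. For a level $r$ in this class, write $\lo(r)=a$ and $\hi(r)=b$.

Our algorithm will normally serve a client of radius $r$ within distance $r+\hi(r)$. Saving a
center at a level $s\leq r$ may raise this to $r+s+2\lo(s)$. Compared with the ideal distance
$2r$, these two effects cost
$$
\rnd=\sum_r\nu(r)\bigl(\hi(r)-r\bigr),\qquad
\leak(s)=\sum_{r\geq s}\nu(r)\bigl(s+2\lo(s)-\hi(r)\bigr)^+ .
$$

\begin{lemma}\label{gridlem}
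We can find in polynomial time a grid with $\rnd+\sup_s\leak(s)\leq0.996$ and
$\sum_s\leak(s)\leq2/\eta$.
\end{lemma}

\begin{proof}
For a level $s$, let $V(s)=\sum_{r>s}\nu(r)$ and $m(s)=sV(s)$. Since $\sum_{s<r}\eta s=r$, we
have $\eta\sum_sm(s)=1$. For every grid,
\begin{equation}\label{leakbd}
\leak(s)\leq2\lo(s)V(s/z)\leq2\min\{m(\lo(s)),\,m(s/z)\}.
\end{equation}
This already gives the bound on $\sum_s\leak(s)$. Let $m_1\geq m_2\geq\cdots$ be the positive
values $m(s)$ in sorted order. As $m(s/z)\geq m(s)/z$, we have $m_{i+1}\geq m_1z^{-i}$.

\smallskip\noindent{\em Case 1: $m_1\leq0.55$.}
Let $q$ be the least integer with $z^q\geq2$, and take every $q$-th level. For $r\geq s$ we
have $\hi(r)\geq2\lo(s)$, so $\leak(s)\leq sV(s/z)\leq zm_1\leq0.551$. The average of
$\hi(r)/r$ over the $q$ shifts of this grid is $(z^q-1)/(q\eta)\leq(2z-1)/\ln2\leq1.443$. So
some shift has $\rnd\leq0.443$, which suffices.

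\smallskip\noindent{\em Case 2: $m_1>0.55$.}
For $0\leq i<N$, consider the grid of all levels except the $i$ levels with values
$m_1,\dots,m_i$. By \eqref{leakbd}, every leak is at most $2m_{i+1}$. A class $(a,b]$ that
contains $p$ omitted levels contributes to $\rnd$ exactly
$$\sum_{a<s<b}\eta s\bigl(V(a)-V(s)\bigr)=m(a)\,z(z^p-1)-\eta\sum_{a<s<b}m(s).$$
Here $m(a)\leq m_{i+1}$, and the numbers $z^p-1$ add up to at most $z^i-1$ over all classes.
Writing $A_i=\eta(m_1+\dots+m_i)\leq1$, we obtain
$$\rnd+\sup_s\leak(s)\leq m_{i+1}(1+z^{i+1})-A_i .$$

Suppose that the right side exceeds $\gamma=0.996$ for all $i<N$. Then
$$
\gamma+A_{i+1}\geq(\gamma+A_i)\Bigl(1+\frac\eta{1+z^{i+1}}\Bigr)
=(\gamma+A_i)\,\frac{1+z^{-i}}{1+z^{-i-1}} .
$$
So $(\gamma+A_i)(1+z^{-i})$ is non-decreasing for $0\leq i\leq N$. Take $i<N$ with
$0.8999\leq z^{-i}\leq0.9$. Then $A_i\geq m_1(1-z^{-i})\geq0.055$, so the product is at least
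$1.051\cdot1.8999>1.9967$. But at $i=N$ it is at most $1.996\cdot1.0001<1.9963$. This is a
contradiction, so one of these $N$ grids works.
\end{proof}

\subsection{Rounding the LP with the proxy costs}\label{rounding}
Fix the grid of Lemma~\ref{gridlem}. Let $(x,y)$ be an optimal solution of
$$\min\Bigl\{\sum_{i,j}h_{ij}x_{ij}:\ \sum_ix_{ij}=1\ \ \forall j,\quad
0\leq x_{ij}\leq y_i\ \ \forall i,j,\quad\sum_iy_i\leq k\Bigr\}.$$
Put $C_j=\sum_ih_{ij}x_{ij}$, so that $\sum_jC_j\leq H$. Split each point into at most $n+1$
co-located {\em pieces} $f$ of mass $y_f$, so that every client $j$ fully uses a set $F_j$ of
pieces of total mass $1$ and uses no others. Let $F_j(r)$ be the set of pieces of $F_j$ within
distance $r$ of $j$.

Let $R_j$ be the least level with $h(R_j)>MC_j$. It exists because $h$ vanishes near $0$ and is
unbounded. Note that $R_u<R_j$ implies $C_u<C_j$. For $r\geq R_j$, Markov's inequality gives
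\begin{equation}\label{markov}
1-y(F_j(r))\leq\theta(j,r):=C_j/h(r)<1/M .
\end{equation}

The algorithm makes some clients {\em centers} and lets them {\em own} disjoint sets of pieces.
If every center owned mass $1$, there would be at most $k$ centers. Each time a center is
deprived of some mass $\mu$, we record a {\em conflict of mass $\mu$} and toss a fresh coin.
With probability $M\mu$, the coin issues a {\em ticket}, which is an option to save one center.
A ticket carries a level as its {\em label}. Tickets are redeemed only at the very end. Thanks
to the factor $M$, we will be able to choose which labels to use.

There is one {\em phase} for each class $(a,b]$, in increasing order. We start with the class
of $\min_jR_j$, and stop after a class whose top $b$ exceeds all distances and all $R_j$. The
number of phases is polynomial in the input size. A phase has three steps.

\begin{enumerate}[label=R\arabic*.,itemsep=0.5ex]
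\item {\bf Growing the centers.}
Go through the pairs $(u,f)$, where $u$ is an {\em active} center and
$f\in F_u(b)\setminus F_u(a)$. Skip a pair if $u$ is no longer active. Let $s(u,f)\in(a,b]$ be
the least level that is at least $c_{uf}$.
\begin{enumerate}[(i),nosep]
\item If $f$ has no owner, $u$ takes it.
\item If $f$ has been owned by $v$ since before this phase, there is a conflict of mass $y_f$.
Its ticket says ``close $u$, relying on $v$'' and has label $s(u,f)$.
\item If the owner $v$ took $f$ in this phase, then $u$ takes $f$ from $v$, and there is a
conflict of mass $y_f$. Its ticket says ``close $u$ and $v$, and open $f$''. Let $s'\leq s''$
be the two levels $s(u,f)$ and $s(v,f)$. The label is $s'$ if $s'+a>b$, and $s''$ otherwise.
\end{enumerate}
When a ticket is issued, each center $u'$ that it would close becomes inactive and gives up the
pieces that it took in this phase. We set $s_{u'}=s(u',f)$.

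\item {\bf Creating centers.}
Each client $j$ with $R_j\in(a,b]$ makes a {\em request} $(j,r)$ for every level
$r\in[R_j,b]$. Process the requests by increasing $\theta(j,r)$, breaking ties in favor of
larger $r$.

If $F_j(r)$ contains an owned piece, assign the request to the owner of such a piece. If
possible, use a piece that was owned before this phase, and take the first one in a fixed
order.

Otherwise $j$ becomes a center, takes $F_j(r)$, and is assigned the request. The new center is
active if $r=b$. If $r<b$, it is called {\em short} and is never active.

\item {\bf Short centers.}
For each short center $u$ created in this phase, say by the request $(u,r)$, there is a
conflict of mass $1-y(F_u(r))$. Its ticket says ``close $u$, relying on $v$'', where $v$ is the
center to which $(u,b)$ was assigned. The label is $zb$. If the ticket is issued, we set
$s_u=zb$.
\end{enumerate}

By \eqref{markov}, all the coin probabilities are below $1$. A client's requests are processed
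by decreasing radius. So a client becomes a center at most once, and $v\neq u$ in R3. Pieces
owned at the end of a phase never change owner again, and they lie within distance $b$ of their
owners. For each center $u$, at most one issued ticket would close $u$. We call it the ticket
of $u$, and we put $s_u=0$ if there is none.

\paragraph{Redeeming tickets.}
Pack the distinct labels of the issued tickets into {\em bins}, starting a new bin whenever the
sum of $\leak(s)$ over the current bin reaches $10^{-3}$. By Lemma~\ref{gridlem}, there are at
most $2\cdot10^7+1\leq M/24$ bins. Let $\mathcal B$ be the bin whose labels are carried by the
most tickets. Then
\begin{equation}\label{bin}
\rnd+\sum_{s\in\mathcal B}\leak(s)\leq0.997 .
\end{equation}
Among the tickets with labels in $\mathcal B$, draw an arc from one to another if the first
relies on a center that the second would close. This digraph has no loops and has out-degree at
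most $1$, so it is $3$-colorable. Redeem all tickets in a largest color class, and let $S$ be
the resulting set of open points. Every center on which a redeemed ticket relies stays open. If
$|S|>k$, the run fails, and we output any $k$ points.

\begin{lemma}\label{count}
With probability at least $1-e^{-2}$, we have $|S|\leq k$.
\end{lemma}

\begin{proof}
Let $W$ be the total mass of the conflicts, $T$ the number of issued tickets, and $k+d$ the
number of centers. For a center without a ticket, the mass it lacks from $1$ is the mass of the
conflicts in which it was deprived. Each conflict deprives one center. At most $2T$ centers
have a ticket, and each still owns the mass of more than $1-1/M$ that it took in R2. Hence
$d\leq W+2T/M$.

For $p\in[0,1]$ we have $e^{p/2}(1-p+p/e)\leq1$. So $\exp(MW/2-T)$, updated after every coin,
is a supermartingale. With probability at least $1-e^{-2}$, it ends at most at $e^2$. In that
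case $d\leq(4T+4)/M$. If $d\geq1$, this gives $T\geq Md/8$. Then at least $3d$ tickets have
labels in $\mathcal B$, and we redeem at least $d$ of them. Each one saves a center.
\end{proof}

Define a non-decreasing function on the levels by
$$\chi(r)=\max\Bigl\{\hi(r),\ \max_{s\in\mathcal B,\ s\leq r}\bigl(s+2\lo(s)\bigr)\Bigr\}.$$

\begin{lemma}\label{dist}
If a request $(j,r)$ is assigned to $u$, then $c(j,S)\leq r+\chi(\max\{r,s_u\})$.
\end{lemma}

\begin{proof}
Client $j$ is within distance $r$ of a piece that $u$ owns permanently. If $u$ stays open, then
$c(j,S)\leq r+\hi(r)$. So suppose that $u$ is closed by a ticket issued in the phase of
$(a,b]$. Its label lies in $\mathcal B$. We show that $c(j,S)\leq r+\chi(s_u)$.

If the ticket comes from R1, all permanent pieces of $u$ lie within distance $a$ of $u$. So
$c_{uj}\leq r+a$. In case (ii), the center $v$ is open and $c_{uv}\leq s_u+a$. Hence
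$c(j,S)\leq r+s_u+2a$, and $s_u$ is the label.

In case (iii), the piece $f$ is open, so $c(j,S)\leq r+s_u+a$. If $s'+a>b$, then
$s_u+a\leq b+a<s'+2a$, and the label is $s'\leq s_u$. If $s'+a\leq b$, then either $s_u=s''$ is
the label, or $s_u=s'$ and $s_u+a\leq b=\hi(s_u)$.

If the ticket comes from R3, then $c_{uj}\leq r+b$ and $c_{uv}\leq2b$. So $c(j,S)\leq r+3b$.
The label is $s_u=zb$, and $s_u+2\lo(s_u)\geq3b$.
\end{proof}

Let $r^*_j$ be the minimum of $\max\{r,s_u\}$ over the requests $(j,r)$ of $j$, where $u$ is
the center to which the request is assigned. Then $c(j,S)\leq r^*_j+\chi(r^*_j)$. The value
$r^*_j$ does not depend on which tickets are redeemed.

\begin{lemma}\label{radius}
Every client $j$ has $\E[h(r^*_j/z)]\leq5MNC_j$.
\end{lemma}

\begin{proof}
Each piece $f\in F_u$ gives rise to at most two conflicts in R1 whose ticket would close $u$.
One occurs when $(u,f)$ is processed, and one when $f$ is taken from $u$. Also,
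$s(u,f)/z<c_{uf}$. So, given any history in which $u$ is active,
\begin{equation}\label{future}
\E[h(s_u/z)]\leq2M\sum_{f\in F_u}y_fh(c_{uf})=2MC_u .
\end{equation}

Let $(a,b]$ be the class of $R_j$. Call a request $(j,r)$, assigned to $u$, {\em safe} if $u$
was created in an earlier phase, or if $r=b$ and $u$ is not short. In both cases
$C_u\leq C_j$: in the first because $R_u<R_j$, and in the second because
$\theta(u,b)\leq\theta(j,b)$. Call the request {\em spoiled} if it is not safe and $u$ gets a
ticket. We claim that
\begin{equation}\label{charge}
h(r^*_j/z)\leq h(R_j/z)+\sum_{r:\ (j,r)\text{ spoiled}}h(r)
+\sum_{r:\ (j,r)\text{ safe},\ s_u>r}h(s_u/z).
\end{equation}
If all requests of $j$ are spoiled, then the center of $(j,b)$ is a short center of this phase,
so $r^*_j\leq zb$ and the term $h(b)$ suffices. Otherwise, let $(j,r)$ be the unspoiled request
with the smallest $r$. Then $r^*_j\leq\max\{r,s_u\}$. The value $h(r/z)$ is the first term or
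appears in the first sum. If $s_u>r$, the request is safe, and $h(s_u/z)$ appears in the second
sum. This proves \eqref{charge}.

The first term is at most $MC_j$, by the definition of $R_j$.

For the first sum, condition on the history up to the end of R2. If $(j,r)$ is not safe, then
$u$ was created in this phase by a request $(u,r')$ with $\theta(u,r')\leq\theta(j,r)$. The
conflicts whose tickets would close $u$ are all in the future. Their total mass is at most
$2(1-y(F_u(r')))\leq2\theta(j,r)$. So the expected contribution of $r$ is at most
$2M\theta(j,r)h(r)=2MC_j$.

For the second sum, suppose first that $F_j(r)$ contains a piece owned before this phase. Then
$u$ is determined at the start of the phase. If $u$ is inactive at that time, then
$s_u\leq za\leq r$, and $r$ contributes nothing. If it is active, we apply \eqref{future} at
that time. Suppose next that $F_j(r)$ contains no such piece. Then $u$ owns a piece that it
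took in this phase. So if the request is safe, $u$ is active at the end of R2, and we apply
\eqref{future} then. In both cases the expected contribution of $r$ is at most $2MC_j$.

As $j$ makes at most $N$ requests, the total is at most $(M+4MN)C_j$.
\end{proof}

\paragraph{Proof of Theorem~\ref{flatthm}.}
By Lemmas~\ref{count} and~\ref{radius} and Markov's inequality, with probability at least
$\frac12-e^{-2}>\frac13$ we have both $|S|\leq k$ and $\sum_jh(r^*_j/z)\leq10MNH$. Assume this,
and let $\varphi(r)=r+\chi(r)$. This function is non-decreasing, and
$\varphi(r)\leq(1+z^N)r\leq23000\,r$.

If a level $r$ exceeds $\hat t_\ell$, then $r/z\geq zt_\ell$, so $r/z-t_\ell\geq\eta r/z^2$.
Hence $\varphi(r)\leq2.4\cdot10^8\,(r/z-t_\ell)$. The assignment costs $v_j=c(j,S)$ therefore
satisfy
$$
\Top_\ell(v)\leq\ell\,\varphi(\hat t_\ell)+\sum_{j:\ r^*_j>\hat t_\ell}\varphi(r^*_j)
\leq\ell\,\varphi(\hat t_\ell)+2.4\cdot10^8\sum_j(r^*_j/z-t_\ell)^+ .
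$$
Multiplying by $\Delta_\ell$ and summing gives
$$\cost(S)\leq\hat B\sum_r\nu(r)\varphi(r)+2.4\cdot10^8\cdot10MNH .$$
Finally, $\chi(r)\leq\hi(r)+\sum_{s\in\mathcal B,\,s\leq r}(s+2\lo(s)-\hi(r))^+$. So
\eqref{bin} gives $\sum_r\nu(r)\varphi(r)\leq2.997$. The theorem follows from
$2.997z^2\leq2.998$ and $2.4\cdot10^9MN\leq2\cdot10^{23}$. \qed

\paragraph{Proof of Theorem~\ref{genthm}.}
Let $\e$ be a sufficiently small absolute constant. Guess the thresholds of Claim~\ref{thresh}
and a number $U\in[2\opt,4\opt]$, so that $U\geq H$. By \eqref{costbound},
Theorem~\ref{proxythm} gives a solution of cost at most $3B+2H+12\e\,\opt$. Two runs of the
algorithm of Theorem~\ref{flatthm} give, with probability more than $1/2$, a solution of cost
at most $2.998B+2\cdot10^{23}H$. We return the cheapest solution found.

Average the two bounds, with weight $4\cdot10^{-24}$ on the second. The cost is at most
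$$
(3-8\cdot10^{-27})B+2.8H+12\e\,\opt
\leq\bigl((3-8\cdot10^{-27})(1+5\e)+12\e\bigr)\opt\leq(3-10^{-27})\,\opt .
$$
This proves the theorem. \qed

\appendix
\section{Proof of Lemma~\ref{oneextra}}\label{app}
We may assume $n>q+1$, since otherwise we can open all points. Put $p_j=g(c(j,P))$. If
$0\leq\alpha_j\leq p_j$ for all $j$ and $\sum_j(\alpha_j-h_{ij})^+\leq\lambda$ for all $i$,
then weak duality gives
\begin{equation}\label{dual}
\sum_j\alpha_j-q\lambda\leq\LP_1(P,q).
\end{equation}

\paragraph{Dual ascent.}
Fix $\lambda\geq0$, and raise all $\alpha_j$ from $0$ at the same rate. A point $i$ is
{\em tight} once $\sum_j(\alpha_j-h_{ij})^+=\lambda$. Client $j$ stops when $\alpha_j=p_j$, or
when $\alpha_j\geq h_{ij}$ for some tight $i$. In the second case, $i$ is the {\em witness} of
$j$. A client $l$ {\em contributes} to $i$ if $\alpha_l>h_{il}$. All contributors to $i$ have
stopped by the time $i$ becomes tight. So every contributor $l$ to the witness of $j$ has
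$\alpha_l\leq\alpha_j$. By \eqref{tri}, it follows that
\begin{equation}\label{threehop}
g(c_{i'j})\leq\alpha_j\quad\text{if $i'$ is the witness of $j$ or shares a contributor with it.}
\end{equation}

Let $I(\lambda)$ be a maximal set of tight points, no two of which share a contributor. By
\eqref{threehop}, we have $g(c(j,P\cup I(\lambda)))\leq\alpha_j$ for all $j$. Also $I(0)=\D$,
and $I(\lambda)=\emptyset$ for $\lambda>\sum_jp_j$. So binary search finds $\lambda<\lambda'$
with $|I(\lambda)|>q\geq|I(\lambda')|$ and $\lambda'-\lambda\leq2^{-n}\zeta$, where
$\zeta=\xi/n$. Let $\alpha$ and $\alpha'$ be the two dual solutions.

\begin{claim}\label{close}
We have $\sum_j|\alpha_j-\alpha'_j|\leq\zeta$.
\end{claim}

\begin{proof}
Order the clients by $\min\{\alpha_j,\alpha'_j\}$. Suppose that $\alpha_j<\alpha'_j$; the
opposite case is symmetric. Then $j$ has a witness $i$ in the first run. When we pass from
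$\alpha$ to $\alpha'$, the sum $\sum_l(\alpha_l-h_{il})^+$ grows by at most
$|\lambda'-\lambda|$. The term of $j$ grows by $\alpha'_j-\alpha_j$. The term of $l$ can shrink
only if $\alpha'_l<\alpha_l\leq\alpha_j$, and then $l$ precedes $j$. Thus
$|\alpha_j-\alpha'_j|\leq2^{-n}\zeta+\sum_{l\text{ before }j}|\alpha_l-\alpha'_l|$, and the
claim follows by induction.
\end{proof}

\paragraph{Walking from $I(\lambda)$ to $I(\lambda')$.}
Let $\underline\alpha$ and $\overline\alpha$ be the coordinatewise minimum and maximum of
$\alpha$ and $\alpha'$. Two points {\em clash} if they share a contributor under
$\underline\alpha$. A set $S$ {\em covers} $j$ if $g(c(j,P\cup S))\leq\overline\alpha_j$. Both
$I(\lambda)$ and $I(\lambda')$ are free of clashes and cover all clients.

If $S$ does not cover $j$, then $j$ has a witness in the first run. By \eqref{threehop}, this
witness covers $j$ and clashes with no point of $S$. So we can {\em repair} any set, by adding
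witnesses one at a time until all clients are covered, without creating a clash.

Start with $S=I(\lambda)$, and process the points $v\in I(\lambda')$ in turn. Add $v$ to $S$.
While $v$ clashes with another point of $S$, delete that point and repair $S$. No point of
$I(\lambda')$ is ever deleted, so at the end $S\supseteq I(\lambda')$. Then delete the points
outside $I(\lambda')$ one at a time.

Look at $S$ at the start, after each addition of a point $v$, and after each deletion and its
repair. At each of these $O(n^2)$ moments, $S$ covers all clients and becomes free of clashes
after removing one point. Between consecutive moments, $|S|$ drops by at most one. So
$|S|=q+1$ at some moment, and we output this set.

It contains $q$ points with no clash among them, each tight in one of the two runs. By
Claim~\ref{close}, each such point $i$ has
$\sum_j(\underline\alpha_j-h_{ij})^+\geq\lambda-\zeta$. A contributor $j$ to $i$ under
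$\underline\alpha$ pays at most $h_{ij}\leq\overline\alpha_j-(\underline\alpha_j-h_{ij})$, and
every other client pays at most $\overline\alpha_j$. Therefore
$$
\sum_jg(c(j,P\cup S))\leq\sum_j\overline\alpha_j-q(\lambda-\zeta)
\leq\sum_j\alpha_j-q\lambda+(q+1)\zeta .
$$
By \eqref{dual}, this is at most $\LP_1(P,q)+\xi$. \qed

\end{document}
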